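# THE COMPLEXITY OF OPTIMAL AND SUBOPTIMAL DISPATCH FOR IDENTICAL UNITS IN THE PLANE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The districting problem for Larson's hypercube model asks which free emergency unit to send to each call so that the long run travel distance is least. We prove three results for identical exponential units in the plane, with rectilinear or Euclidean distance. First, computing the minimum cost is complete for exponential time when the data and tolerance are written in binary, and for polynomial space when they are written in unary. Second, for binary data no polynomial time algorithm draws the optimal districts, even when all units are free. This needs no unproved hypothesis. Third, unless the polynomial hierarchy collapses, circuits of polynomial size cannot always describe strategies that are optimal within an inverse polynomial tolerance, or dual variables that certify such a tolerance. These are worst case results. Approximation within a fixed percentage remains open.

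## 1. Introduction

A city has $N$ emergency units at fixed stations. Calls arrive in Poisson streams. Each must at once be given a free unit, if there is one, and that unit stays busy for an exponential time. A strategy $u$ chooses the unit from the location of the call and the set of busy units. If $k_t$ is the total distance from stations to calls up to time $t$, the cost of $u$ is

$$J(u)=\lim_{t\to\infty}t^{-1}Ek_t .$$

This is the hypercube model of Larson [2], and minimizing $J$ is its districting problem.

Carter, Chaiken and Ignall [3] solved the case of two units, and Jarvis [4] treated the general case as a Markov decision problem with $2^N$ states. Varaiya [1] showed how a dual variable bounds the suboptimality of a strategy. He intended this for problems whose optimal strategies are too complicated to find or implement, and pointed to an application to districting [5]. Recent work still uses exponentially large systems of equations, or approximations [6,7,8]. To our knowledge it was not known whether the difficulty is inherent.

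We show that it is. Theorems 3.1 and 3.2 determine the complexity of the minimum cost $J^*$. Theorem 4.1 shows that the optimal districts are also intractable. Theorem 4.2 limits the strategies and bounds that can be described concisely.

The closest earlier result is that of Papadimitriou and Tsitsiklis [9], who proved completeness for exponential time for multiclass queueing networks whose routing structure is part of the input. Hardness is also known for online matching with time-varying arrivals [10] and for stationary matching with abandonment [11]. In our problem the queue is just $M/M/N/N$. Every unit can serve every call at the same rate, no call may be refused, and the number of busy units has the same law under all strategies. Only points in the plane and constant arrival rates can be chosen.

The construction on which the results rest is given in the Appendix.

## 2. Problem Formulation

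An *instance* lists $N$ units and finitely many call sites $a$, all at rational points of the plane. Several units may share a station. Site $a$ has rational arrival rate $\lambda_a>0$, and $\lambda=\sum_a\lambda_a$. Services are exponential with mean 1. Sending unit $j$ to site $a$ costs the distance $d(a,j)$, which is rectilinear throughout or Euclidean throughout. A call finding all units busy is lost at no cost. Charging a fixed amount for it would add the same constant to every $J(u)$. Let $\Delta\ge1$ be an integer bound on the distances between the given points.

The state is the set $A$ of busy units. A *dual variable* is a real function $c$ of the state. Its minimized Hamiltonian is

$$h_A(c)=\sum_{j\in A}[c(A-j)-c(A)]+\sum_a\lambda_a\min_{j\notin A}[d(a,j)+c(A+j)-c(A)],$$

where the second sum is omitted if all units are busy. A strategy attaining all these minima is a *minimizer* for $c$.

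The empty state is always reachable, so after uniformization the ergodicity assumption of [1] holds. We use the following facts from [1, Sections 3 and 4]. If $\pi(u)$ is the stationary distribution under $u$, then

$$J(u)\ge\sum_A\pi_A(u)h_A(c),\quad\text{with equality for a minimizer.}\tag{2.1}$$

Hence both $J^*$ and the cost of a minimizer lie between $\min_Ah_A(c)$ and $\max_Ah_A(c)$. We write $B(c)$ for the difference of these two numbers. There is an *optimal* dual variable $c^*$, with $h_A(c^*)=J^*$ for all $A$. Finally, controls depending on the past cannot cost less than $J^*$.

The function $c^*$ is unique up to a constant. Indeed, if $c$ and $c'$ are both optimal, the set where $c-c'$ is greatest is closed under a minimizer for $c'$, so it contains $\emptyset$. By symmetry, so does the set where $c-c'$ is least.

The process $k_t+c^*(A_t)-J^*t$ is a submartingale under every control and a martingale under a minimizer. Run two copies of the system, the first under a minimizer and the second, marked by primes, under any control. For a stopping time $\tau$ of finite mean,

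$$c^*(A'_0)-c^*(A_0)\le E[k'_\tau-k_\tau+c^*(A'_\tau)-c^*(A_\tau)].\tag{2.2}$$

**Lemma 2.1** $\ \max c^*-\min c^*\le N\lambda\Delta$.

*Proof* Give the copies the same calls and the same completion clock for each unit. Let the second send the same unit as the first whenever it can. The number of units on which the copies differ never increases, and while positive it decreases at rate at least 1. So they merge in mean time at most $N$. Apply (2.2). □

## 3. The Minimum Cost

The *evaluation problem* is to compute $J^*$ within $\delta$, given an instance and a rational $\delta>0$. The input is *binary* or *unary* according to how all numerators and denominators are written. EXP and PSPACE are the classes of languages decidable in time $2^{\rm poly}$ and in polynomial space. We call the evaluation problem *complete* for a class if it can be solved with the resources of that class, and every language in the class can be decided in polynomial time with one call to it.

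**Theorem 3.1** With binary input the evaluation problem is complete for EXP, even when $\lambda\le N$. Hence, for some $\kappa>0$, every algorithm for it takes time at least $2^{l^\kappa}$ for infinitely many input lengths $l$.

**Theorem 3.2** With unary input the evaluation problem is complete for PSPACE. In particular, $J^*$ has no fully polynomial approximation scheme unless P = PSPACE.

Both theorems come from one reduction. A *game* is a Boolean circuit $F$ which maps a position $\sigma$ (a bit string), a move $\alpha\in\{0,1\}$ and a coin $i\in\{0,1\}$ to a position $F(\sigma,\alpha,i)$. Its size $n_0$ is its number of inputs and gates. A position is *lost* if its first bit is 1.

The game is *winning* if there is a nonempty set of positions, none lost, from each of which some move stays in the set for both coins. It is *$T$-losing* if some function $V$ from positions to $[0,1]$ satisfies

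$$\tfrac12\sum_iV(F(\sigma,\alpha,i))\ge V(\sigma)+1/T\tag{3.1}$$

for all $\alpha$ and all $\sigma$ that are not lost.

**Lemma 3.1** Let $\mathcal L\in$ EXP. From a word $\xi$ one can compute in polynomial time a game and a binary integer $T\ge2$ such that the game is winning if $\xi\in\mathcal L$ and $T$-losing otherwise. If $\mathcal L\in$ PSPACE, then $T$ can be polynomial in the length of $\xi$.

*Proof* We use two published theorems on public-coin interactive proofs, in which true statements are accepted with probability 1 and false ones with probability at most $1/2$.

- Every language in PSPACE has such a proof with a polynomial time verifier (Shamir [12]).
- Every language in P has one with a polynomial time, logarithmic space verifier, which reads messages and coins once (Goldwasser, Kalai and Rothblum [13]).

By padding, the second theorem gives every language in EXP a verifier using polynomial space and exponential time.

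Repeat the protocol to make the error at most $1/4$. Arrange that it has exactly $t=2^r-1$ steps, each reading one prover bit and tossing one coin. A position consists of a flag (the first bit), a counter $k\in\{0,\dots,t\}$ and a verifier configuration. Invalid configurations count as halted and rejecting. For $k<t$, $F$ performs one step and clears the flag. For $k=t$, it restarts the protocol and sets the flag exactly when the verifier has not accepted.

Let $W(\sigma)$ be the least probability, over provers, that the current run ends without acceptance. If $\xi\in\mathcal L$, the unflagged positions with $W=0$ form a winning set. Otherwise put $V=W/2+k/(4t)$ at unflagged positions and $V=1$ at flagged ones. For $k<t$ the mean increase of $V$ is at least $1/(4t)$. For $k=t$, $V$ goes from $1/4$ to at least $3/8$, or from $3/4$ to 1. So $T=8t$ suffices. □

**Lemma 3.2** From a game of size $n_0$ and an integer $T\ge2$ one can compute, in time polynomial in $n_0$ and $\log T$, an instance and rationals $\gamma$ and $\delta>0$ with these properties.

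(i) $J^*\le\gamma-2\delta$ if the game is winning, and $J^*\ge\gamma+2\delta$ if it is $T$-losing.

(ii) The numerators and denominators in the instance and in $\delta$ are at most $(n_0T)^{O(1)}$, and $\lambda\le N$.

(iii) Some station holds $m$ units, where $N^2\lambda^2\Delta(1+1/\lambda)^{1-m}\le\delta$.

*Proof* This is proved in the Appendix. □

The obstacle is that each unit forgets its past in mean time 1, whereas a game may last exponentially long. We therefore store information in long rings of units, which it is costly to use inconsistently. Very rarely a whole ring becomes free, and the next call resets it at random. These events supply both the clock and the coins of the game.

*Proof of Theorems 3.1 and 3.2* Hardness follows from Lemmas 3.1 and 3.2, and the time bound from the time hierarchy theorem. Since $J^*\le\lambda\Delta$, relative error $\delta/(\lambda\Delta)$ gives absolute error at most $\delta$. This proves the assertion about approximation schemes.

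For the upper bounds, $J^*=\max_c\min_Ah_A(c)$ is a linear program of exponential size, and rounding the distances by $\eta$ changes its value by at most $\lambda\eta$. For unary input, uniformize at rate $\lambda+N$. By Lemma 2.1, the optimal cost per unit time over $\lceil2N\lambda\Delta(\lambda+N)/\delta\rceil$ steps is within $\delta/2$ of $J^*$. This horizon is polynomial, so its dynamic programming recursion can be evaluated depth first in polynomial space. □

## 4. Districts and Bounds

When all units are free, the *optimal district* of unit $j$ is the set of points $y$ at which $j$ minimizes $d(y,j)+c^*(\{j\})$. The whole map is thus described by $N$ numbers.

**Theorem 4.1** Given a binary instance and a rational point $y$, naming a unit whose optimal district contains $y$ is EXP-hard under polynomial time Turing reductions. No polynomial time algorithm does it.

*Proof* Take the instance of Lemma 3.2, and let $y_0$ be the station in (iii). Put

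$$\omega_j=c^*(\{j\})-c^*(\emptyset),\qquad\psi(y)=\min_j[d(y,j)+\omega_j],\qquad\eta=\delta/(N\lambda).$$

Then $\psi$ is 1-Lipschitz, and $J^*=h_\emptyset(c^*)=\sum_a\lambda_a\psi(a)$.

Start two copies at $\emptyset$ and $\{j\}$, with the same calls and the same service time for each call. Stop when the initial service of $j$ ends, or at call number $m-1$ if that is earlier. The latter has probability $(1+1/\lambda)^{1-m}$.

The copy from $\emptyset$ can send the same units as the other. So (2.2), Lemma 2.1 and (iii) give $\omega_j\ge-\eta$. If $j$ is at $y_0$, the copy from $\{j\}$ can instead use the same stations as the other. By uniqueness, $c^*$ is unchanged by permuting units at one station, so $\omega_j\le\eta$. Thus $|\psi(y_0)|\le\eta$.

Let $j(y)$ be the unit named at $y$. We now know $\omega_{j(y_0)}$ within $\eta$. Suppose $\omega_{j(a)}$ has not yet been estimated for some site $a$. Bisect the segment from $y_0$ to $a$ to find $y,y'$ within $\eta$ of each other such that $\omega_{j(y)}$ has been estimated and $\omega_{j(y')}$ has not. Since $|\psi(y)-\psi(y')|\le\eta$, we obtain $\omega_{j(y')}$ with additional error $\eta$.

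After fewer than $N$ such steps, every $\psi(a)$ is known within $N\eta$. This gives $J^*$ within $\delta$, apart from arbitrarily small rounding, and decides the alternative in Lemma 3.2(i). □

One might hope that nearly optimal strategies, or dual variables giving tight bounds, at least have short descriptions.

**Theorem 4.2** (i) No polynomial time algorithm, given a binary instance, $\delta$ and a state $A$, evaluates at $A$ a dual variable $c$ (depending only on the instance and $\delta$) with $B(c)\le\delta$.

(ii) Suppose that for every unary instance and $\delta$, some $c$ with $B(c)\le\delta$ is computed by a Boolean circuit of polynomial size. Then PSPACE $=\Sigma_2^p$, so the polynomial hierarchy collapses.

(iii) The same follows if, for every unary instance and $\delta$, some strategy with $J(u)\le J^*+\delta$ is computed by such a circuit.

*Proof* (i) The number $h_\emptyset(c)$ needs only $N+1$ values of $c$ and lies within $\delta$ of $J^*$. Apply Theorem 3.1.

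For the other parts take $\mathcal L\in$ PSPACE and apply Lemmas 3.1 and 3.2.

(ii) If $\xi\in\mathcal L$, some small circuit has $h_A(c)\le\gamma-\delta$ for all $A$. Otherwise every $c$ has $h_A(c)\ge\gamma+2\delta$ for some $A$. Hence $\mathcal L\in\Sigma_2^p$.

(iii) Consider the expected cost per unit time up to time $N\lambda\Delta/\delta$. If $\xi\in\mathcal L$, averaging over $\pi(u)$ shows that it is at most $\gamma-\delta$ for some small circuit and some initial state. Otherwise Lemma 2.1 shows that it is always at least $\gamma+\delta$. Given the circuit and the state, simulation distinguishes these cases in randomized polynomial time. Hence $\mathcal L\in{\rm MA}\subseteq\Sigma_2^p$. □

## 5. An Algorithm

Policy iteration [4,7] and the dual algorithm of [1] keep a number for each of the $2^N$ states. Elementary aggregation avoids this at coarse tolerances and still provides a bound.

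**Lemma 5.1** For each integer $k\ge1$, a dual variable with $B(c)\le3\lambda\Delta/k$ can be found in time $(N+1)^{O(k^2)}$ times a polynomial in the input length.

*Proof* Cover the stations by $k^2$ squares of side $\Delta/k$. Move each unit to the center of its square, and round the distances by at most $\Delta/(2k)$. The numbers of busy units in the squares now form a chain with at most $(N+1)^{k^2}$ states. Find its optimal dual variable $c$ by linear programming. Restoring the distances changes each $h_A(c)$ by at most $3\lambda\Delta/(2k)$. □

By Theorem 3.2, the dependence on $k$ cannot be made polynomial unless P = PSPACE. Since $J^*$ may be much smaller than $\lambda\Delta$, the lemma does not give a fixed relative error. Our results do not decide whether that is attainable in polynomial time.

## Appendix: Proof of Lemma 3.2

We turn the game into a formula, the formula into a controlled chain, and the chain into a city. Adding idle gates, assume $n_0\ge100$ and $n_0\ge\log_2T$. Let $K$ be the least multiple of 4 with $n_0^{K-28}\ge T$, and put $R=2K$.

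For $X=(\sigma,\alpha,\mu)$, where $\mu=(\mu_0,\mu_1)$ is a pair of bits, and for $s=(s_0,s_1)$, define

$$G(X,s)=\begin{cases}F(\sigma,\alpha,i)&\text{if $s$ and $\mu$ differ in coordinate $i$ only,}\\ \sigma&\text{otherwise.}\end{cases}$$

The formula $\Phi_0$ has the following variables:

- two *rings* $s_{i,1},\dots,s_{i,K}$, for $i=0,1$;
- $R+1$ copies of a register $X$, and $R+1$ copies of a position register $Y$;
- *switches* $z_0,\dots,z_R$;
- bits $s'_i,r_{i,0},r_{i,1}$ for $i=0,1$, and the gates of a circuit for $G(X,s')$.

A register's name refers to its first copy. The *ring clauses* are $s_{i,k}\Rightarrow s_{i,k+1}$, cyclically. They force the variables of ring $i$ to have a common value $s_i$. The *heavy clauses* express these conditions.

(a) If some switch is 0, all copies of $X$ agree.

(b) If some switch is 1, all copies of $Y$ agree.

(c) If two switches differ, the gates are correct, their output is $Y$, and $r_{i,s'_i}=1$ for $i=0,1$.

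(d) $r_{i,1}\Rightarrow s_i$ and $r_{i,0}\Rightarrow\bar s_i$.

The *light clauses* say that all switches and the first bit of $\sigma$ are 0, and that

(e) $\mu_i\Rightarrow s_i$ and $\bar\mu_i\Rightarrow\bar s_i$.

In the four *port clauses* (d), (e) of ring $i$, the symbol $s_i$ stands for four different variables of that ring, to be chosen when the formula is drawn. Polynomially many clauses suffice, none containing a variable twice.

An assignment is *legal* if it satisfies the ring and heavy clauses, and *quiet* if it satisfies all clauses. For legal $x$ put ${\rm pos}(x)=G(X,s)$ if some switch is 0, and ${\rm pos}(x)=Y$ if some switch is 1. By (c) and (d) the definitions agree when both apply.

A legal assignment is *at rest* if all switches and all $r_{i,0},r_{i,1}$ are 0. It then remains legal if the ring values $s$ are changed. It is quiet when $\mu=s$ and $\sigma$ is not lost.

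**Lemma A1** (i) Let legal assignments $x,x'$ differ in at most $R$ variables. If their ring values agree, then ${\rm pos}(x')={\rm pos}(x)$. If $x$ is quiet with register $X$, then ${\rm pos}(x)=\sigma$ is not lost, and ${\rm pos}(x')=G(X,s(x'))$.

(ii) Let $x$ be at rest, and let $\alpha'$ be any move. An assignment at rest with register $(G(X,s),\alpha',s)$ can be reached through legal assignments by changing one non-ring variable at a time, each at most twice.

*Proof* (i) Some switch has the same value in both assignments. If it is 0, the copies of $X$ agree in each, and one copy is untouched, so $X$ is the same in both. If it is 1, the same holds for $Y$. For quiet $x$ only the first case occurs.

(ii) Write $G(X,s)$ into all copies of $Y$, put $s'=s$, compute the gates, and set $r_{i,s_i}=1$. Raise all switches. Write the new register into all copies of $X$ and recompute the gates. Their output is again $Y$. Lower the switches, then clear the bits $r_{i,s_i}$. □

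Call the variables and clauses of a formula its *nodes*. Its *graph* joins each node to its literals. The next lemma adapts the wires and crossovers of planar satisfiability [14] and constraint logic [15].

**Lemma A2** In polynomial time one can construct a formula $\Phi$ with $n$ variables, $n_0\le n\le n_0^{O(1)}$, including those of $\Phi_0$. It has the same ring clauses, and its other clauses are heavy or light. Among these, only four heavy and four light port clauses involve ring variables. There are at most $n$ light clauses. Moreover:

(i) Legal and quiet assignments of $\Phi$ restrict to legal and quiet assignments of $\Phi_0$, respectively.

(ii) There is an extension $x\mapsto\hat x$ preserving both properties, whose added values do not depend on the rings. If legal $x,x'$ differ in one non-ring variable, then $\hat x,\hat x'$ are joined through legal assignments by at most $(3n)^5$ single changes of non-ring variables.

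(iii) The graph of $\Phi$ is an induced subgraph of the lattice $\mathbb Z^2$, with literals at points of even coordinate sum and nodes at points of odd sum. Each ring variable lies midway between its literals. Each node $P$ has a unit axis vector $e$ such that neither $P+e$ nor $P+2e$ is a vertex.

*Proof* We use two operations, never on ring literals. Each introduces variables $b$, together with heavy clauses saying that $b$ implies a specified expression, its *bound*.

A *relay* replaces some occurrences of a literal, or a disjunction of two literals within a clause, by a variable having that expression as its bound. Relaying one occurrence lengthens an edge of the graph by 4.

A *crossover* replaces heavy clauses $\ell_1\vee\ell_3$ and $\ell_2\vee\ell_4$, on four distinct variables, by the heavy clause $b_1\vee b_2\vee b_3\vee b_4$. Here $b_k$ has bound $\ell_k\wedge\ell_{k+1}$, cyclically. If the old clauses cross, placing $b_k$ in the quadrant between its two literals removes the crossing.

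Apply these operations in five rounds.

1. Use trees of relays so that each clause has at most three literals, each literal occurs at most twice, and each variable at most three times.
2. Regard each ring with its port clauses, and each other variable with its literals, as a single vertex. Draw the resulting graph with polynomially many simple crossings. Insert relays so that each crossing lies on two binary heavy clauses with four new variables of their own.
3. Apply the crossovers.
4. Split each four-literal clause by relaying two neighboring literals. The contracted graph is now planar, with degrees at most 4.
5. Take an orthogonal grid drawing of polynomial size [16], and magnify it by a large multiple of $K$. Redraw each contracted vertex in the space around it. A ring becomes a square of side $K$, with clauses at the corners and one port near the middle of each side. Other variables with their literals become three collinear points. Respect the parities in (iii), so that each remaining edge is a path of odd length. Make that length 1 modulo 4, using if needed a rectangular detour of height 5 and width 4, and fill the path with relays.

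The magnification leaves room to keep straight pieces that do not touch at distance at least 3. Any direction unused at $P$, and perpendicular to a used one, then serves as $e$. This gives (iii).

Within one round, the bounds form an acyclic monotone circuit in the old literals. Extend an assignment by setting each new variable equal to its bound. Under this substitution each clause not expressing a bound becomes an old clause or, by distributivity, the conjunction of two old clauses with no common variable. The extension therefore preserves legality and quietness. In any legal assignment the new variables are at most their extended values, which gives (i).

To change an old variable $v$ between two legal assignments, evaluate the circuit with both literals of $v$ deemed false. Lower the new variables to these values in reverse topological order. Change $v$, then raise them to their new extended values in topological order. The bounds hold throughout. Every other heavy clause depends on at most one literal of $v$ and holds for both values of $v$, so by monotonicity it too holds throughout. Each round thus replaces one change by at most $3n$, which gives (ii). □

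For a legal assignment of $\Phi$, define ${\rm pos}$ by restriction. Put

$$\Lambda=4n^5,\qquad M=n^{7K},\qquad\beta=M/n .$$

Give light, heavy and ring clauses the weights $W_C=1$, $M$ and $(4n+1)M$, respectively.

We now define the *assignment chain*. Each variable is blank or has a value. A value is erased at rate 1. A blank variable is *offered* at rate $\Lambda$, together with an independent fair bit, the *suggestion*. The controller must then give it a value. Departing from the suggestion costs $\beta_v$, which is $\beta$ for ring variables and 0 for others. A clause whose literals are all assigned and false costs $W_C$ per unit time.

The all-blank state is always reachable, so the facts quoted from [1], and (2.2), apply to this chain. Let $g$ be its minimum average cost.

The pattern of blanks does not depend on the control. An offer to a ring that is entirely blank is a *tick*. Charging $\beta/2$ for every ring offer other than a tick would cost, per unit time,

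$$g_0=\beta K\Lambda\,[(1+\Lambda)^{-1}-(1+\Lambda)^{-K}].$$

Time divides into *cycles*. Each consists of a period with no blanks, of mean length $1/n$, followed by an *episode* with blanks. The erasures, offers and suggestions in different cycles are independent and identically distributed. Given ring values $s$ before an episode, let $\tilde s_i$ be the suggestion at the last tick of ring $i$ in that episode, or $s_i$ if there is no such tick.

**Lemma A3** (i) From any state, the mean time until there are no blanks is at most $1/n$.

(ii) An episode has at least $k$ erasures with probability at most $n^{-4(k-1)}$. In particular, it contains a tick with probability $q^+\le n^{4-4K}$.

(iii) For each $i$, the probability that $\tilde s$ differs from $s$ in coordinate $i$ only is the same number $q\ge1/M$. The probability that both coordinates differ is at most $q$.

*Proof* While there are blanks, their number rises at rate at most $n$ and falls at rate at least $\Lambda$. The mean time in (i) is therefore at most $n/(\Lambda-n)$.

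Each event after the start of an episode is an erasure with conditional probability at most $n/\Lambda$. Reaching $k$ erasures requires $k-1$ erasures among at most $2k-2$ such events. This has probability at most $(4n/\Lambda)^{k-1}$. A tick requires $K$ erasures. This proves (ii).

Given the pattern of blanks, the last suggestions for the rings that tick are independent fair bits. With the symmetry of the rings, this proves (iii) except for the lower bound. An episode begins by erasing ring 0 in a specified order with probability at least $(n\Lambda)^{-K}$, and a tick must follow. Hence $q\ge\frac14(4n^6)^{-K}\ge n^{-7K}$. □

**Lemma A4** If the game is winning, then $g\le g_0+1/(16T)$.

*Proof* Follow the suggestion at each tick, and repeat that value at all other offers to the ring. No ring clause is violated, and the suggestions cost $g_0$ per unit time.

For the other variables keep a *plan*, which is a full assignment of them. Give each offered variable its planned value, and alter a planned value only while that variable is blank. Start from the extension of a quiet assignment at rest, with $\sigma$ in the winning set and $\alpha$ a winning move.

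A *check* occurs whenever an episode ends with no revision of the plan under way. If then $s\ne\mu$, begin a *revision*: follow Lemma A1(ii), with a winning move $\alpha'$, as lifted by Lemma A2(ii). Complete it as planned even if the rings change meanwhile. It has at most $2n(3n)^5\le L:=n^8$ steps, each waiting at most for one specified erasure. So its remaining duration always has conditional mean at most $L$. The position $\sigma$ at rest stays in the winning set.

Episodes containing ticks occur at rate at most $nq^+$, and so do revisions. For each such episode consider the interval from its first tick to the next check, extended to the end of any revision begun at that check. Its mean length is at most $2L+1$. Outside these intervals no clause is violated. Thus the light clauses cost at most $n\cdot nq^+(2L+1)$ per unit time.

A heavy clause can be violated only during a revision in which a tick has occurred, and it must be one of the four heavy ports. On average at most $nL$ episodes begin during a revision, so such a tick has probability at most $nLq^+$. The ensuing mean cost is at most $4ML$. Altogether

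$$g-g_0\le n^2q^+(2L+1)+4Mn^2L^2(q^+)^2\le5n^{26-K}\le\frac1{16T}.\qquad\square$$

**Lemma A5** If the game is $T$-losing, then $g\ge g_0+1/(8T)$.

*Proof* Use an optimal stationary strategy. The assignments at the beginnings of cycles form a finite Markov chain $x_0,x_1,\dots$, which we take to be stationary. Let $p_1,p_2,p_3$ be the respective probabilities that $x_0$ is legal but not quiet, is not legal, and violates a ring clause.

At a ring offer other than a tick, the *reference value* is that of the lowest numbered assigned variable of the ring. Assigning the other value is a *clash*. Let $f_1$ be the mean number of disobeyed ticks per cycle, $f_2$ the mean number of clashes, and $f=f_1+f_2$.

After a clash, the episode ends with no further erasure with probability at least $1-n^2/\Lambda\ge1/2$. In that event $x_1$ violates a ring clause. At most $n$ clashes follow the last erasure of an episode, so

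$$f_2\le2np_3.\tag{A1}$$

A suggestion differs from the reference value with probability $1/2$, and a clash saves at most $\beta$. If $\tau\le2/n$ is the mean cycle length, the suggestions therefore cost at least $g_0\tau+\beta f_1-\beta f_2$ per cycle. The period with no blanks costs at least $(p_1+Mp_2+4nMp_3)/n$. Adding these and using (A1),

$$g-g_0\ge\tfrac12[p_1+M(p_2+f)].\tag{A2}$$

Let $\phi(x)=V({\rm pos}(x))$ for legal $x$, and $\phi(x)=0$ otherwise. Define

$$Z=\begin{cases}V(G(X,\tilde s))&\text{if $x_0$ is quiet, with register $X$,}\\ \phi(x_0)&\text{if $x_0$ is legal but not quiet, and $\tilde s=s$,}\\0&\text{otherwise.}\end{cases}$$

If $x_0$ is legal and the episode has no clash or disobeyed tick, the ring values of $x_1$ are $\tilde s$. If also $x_1$ is legal and there are at most $R$ erasures, Lemma A1(i) gives $\phi(x_1)\ge Z$. More than $R$ erasures occur with probability at most $n^{-8K}\le q/T$. Hence

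$$E\phi(x_1)\ge EZ-p_2-f-q/T .$$

By (3.1) and Lemma A3(iii),

$$EZ-E\phi(x_0)\ge(1-p_1-p_2)\,2q/T-3qp_1 .$$

Now $E\phi(x_1)=E\phi(x_0)$, $T\ge2$ and $qM\ge1$. It follows that

$$q/T\le4qp_1+2p_2+f\le4q\,[p_1+M(p_2+f)].$$

Together with (A2) this proves the lemma. □

It remains to build the city. The cost rate of the assignment chain is at most $U=\sum_CW_C+n\Lambda\beta$. Let $c^0$ be an optimal dual variable for that chain. Give two copies common erasure and offer clocks, and let one imitate the other. They agree on a variable once its erasure clock has rung, so they merge in mean time at most $n$. By (2.2), $\max c^0-\min c^0\le nU$. Put

$$S=2nU,\qquad w=5n\Lambda S,\qquad\varepsilon=1/(10^5nw^2T).$$

Use the drawing of Lemma A2(iii). Station one unit at each literal. A busy unit will mean that its literal is false. For each node $P$, station a *depot* of $m$ units at $P+\frac32e$, where $m$ is chosen below. Let $D_y$ denote the distance from a point $y$ to the nearest depot. In either metric, a node $P$ is at distance 1 from its own literals and at least $\sqrt5$ from all others, and $\sqrt5/2\le D_P\le3/2$.

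At every node $P$ put a *rare site* of rate $\varepsilon W_P/(D_P-1)$. Here $W_P$ is the weight of $P$ if it is a clause, and $5w$ if it is a variable. The total rate of these sites is $\nu\le54\varepsilon nw$.

For each literal $\ell$ of each variable $v$, put a *frequent site* $a$ of rate $\Lambda/2$ at a point where

$$d(a,\ell)=D_a-\varepsilon w,\qquad d(a,\bar\ell)=D_a-\varepsilon w+\varepsilon\beta_v,\tag{A3}$$

and where all other literals are at distance at least $D_a+1/10$.

To see that such a point exists, put the variable at the origin. Up to symmetry there are two cases.

- The literals are $(\pm1,0)$ and the depot is $(0,3/2)$. Follow the curve $d(\cdot,\bar\ell)-d(\cdot,\ell)=\varepsilon\beta_v$ from height 0 to height $1/2$. It stays within $\varepsilon\beta$ of the vertical axis.
- The literals are $(1,0),(0,1)$ and the depot is $(-3/2,0)$. Then $\beta_v=0$. Follow $(-t,-t)$ for $0\le t\le1/4$.

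In both cases $D_y-d(y,\ell)$ exceeds $1/10$ at the start and is nonpositive at the end, so it takes the value $\varepsilon w$. The path stays within $0.51$ of the origin and within $1.51$ of the depot, which gives the condition on other literals. For the moment we allow irrational positions and rates.

Put $\theta=\Lambda/(1+\Lambda)$ and

$$J_0=\nu+\tfrac\Lambda2\sum_{a\ \rm frequent}D_a-\varepsilon nw\theta .$$

**Lemma A6** $\ |J^*-J_0-\varepsilon g|\le5\varepsilon w\nu+10\lambda\Delta\,e^\lambda2^{-m}$.

*Proof* In state $A$, let $n_v$ be the number of busy literal units of $v$. Let $b_A$ be the number of variables with $n_v=2$. Let $x(A)$ make the busy literal false when $n_v=1$, and leave $v$ blank otherwise. We apply (2.1) to

$$c(A)=\varepsilon c^0(x(A))+\varepsilon w\sum_v\chi(n_v),\qquad\chi(0)=0,\quad\chi(1)=\theta,\quad\chi(2)=\theta+2 .$$

One literal unit changes $c$ by at most $3\varepsilon w$, and depot units do not change it. Suppose first that every depot has a free unit.

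Consider a frequent call for $v$, and compare each choice in $h_A(c)$ with the nearest depot. A literal of another variable is worse, since $3\varepsilon w<1/10$. By (A3), a literal of $v$ differs from the depot by $-\varepsilon w/(1+\Lambda)$ if $n_v=0$, and by $\varepsilon w$ if $n_v=1$, in each case up to $\varepsilon S$. Since $w>(1+\Lambda)S$, a minimizer uses a literal of $v$ when $n_v=0$, and a depot otherwise.

A rare site $P$ contributes its rate to $h_A(c)$, plus $\varepsilon W_P$ if all its literals are busy. The total error in these contributions, due to changes in $c$, is at most $3\varepsilon w\nu$.

The multiples of $\varepsilon w$ contributed by a variable $v$ are therefore

$$-\frac{\Lambda}{1+\Lambda}=-\theta\quad(n_v=0),\qquad-\theta\quad(n_v=1),\qquad5-4=1\quad(n_v=2).$$

Write $\varepsilon\rho_A$ for the remaining terms, which involve $c^0$, $\beta$ and the clause weights. If $b_A=0$, then $\rho_A$ is exactly the minimized Hamiltonian of $c^0$ in the assignment chain, the two frequent sites of a variable being its two suggestions. So $\rho_A=g$. In every case $|\rho_A-g|\le2nS+n\Lambda S+2U\le w$. Since $h_A(c)$ is within $3\varepsilon w\nu$ of $J_0+\varepsilon\rho_A+\varepsilon w(1+\theta)b_A$,

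$$-3\varepsilon w\nu\le h_A(c)-J_0-\varepsilon g\le3\varepsilon w(\nu+b_A).\tag{A4}$$

Under any strategy the stationary number of busy units is dominated by a Poisson variable of mean $\lambda$. So some depot is exhausted with probability at most $p=e^\lambda2^{-m}$. In such states $|h_A(c)-J_0-\varepsilon g|\le6\lambda\Delta$. The lower estimate for $J^*$ now follows from (2.1) and (A4).

Under a minimizer, $b_A$ can rise only at a rare call or while a depot is exhausted, and it falls at rate $2b_A$. Its stationary mean is thus at most $(\nu+\lambda p)/2$. The equality in (2.1), with (A4), gives the upper estimate. □

*Proof of Lemma 3.2* Put $\delta=\varepsilon/(200T)$. The first error in Lemma A6 is at most $270nw^2\varepsilon^2<0.6\delta$. Both $\lambda\le n\Lambda+1$ and $\Delta$ are polynomial in $n$, and $N=O(nm)$. Hence some $m=O(\lambda\log(\lambda\Delta/\delta))$ makes the second error at most $0.4\delta$, and ensures both (iii) and $\lambda\le N$.

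Next make the data rational. Bisection locates frequent sites satisfying (A3) within any prescribed $\eta$, and the rare rates can be rounded within $\eta$. Lemmas 2.1 and A6 use only the table of costs and rates, so they apply to a table within $O(\eta)$ of ours in which the prescribed equalities hold exactly. Insert the optimal dual variable of that table into (2.1) for the rational instance. By Lemma 2.1, the two minimum costs differ by at most $\eta$ times a polynomial in $N,\lambda,\Delta$. Choose $\eta$ to make this at most $\delta$. Then

$$|J^*-J_0-\varepsilon g|\le2\delta .$$

Take a rational $\gamma$ within $\delta$ of $J_0+\varepsilon(g_0+3/(32T))$. Since $\varepsilon/(32T)>5\delta$, Lemmas A4 and A5 give (i).

Finally, $n_0^{K}<n_0^{32}T$ and $n\le n_0^{O(1)}$, so $M\le(n_0T)^{O(1)}$. The same bound follows for $1/\varepsilon$, $1/\delta$ and $1/\eta$, which gives (ii). The number of units and the running time are polynomial in $n_0$ and $\log T$. □

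## References

[1] P. Varaiya, "Optimal and suboptimal stationary controls for Markov chains," Memorandum UCB/ERL 77/17, University of California, Berkeley, 1977.

[2] R. C. Larson, "A hypercube queuing model for facility location and redistricting in urban emergency services," Computers and Operations Research 1, 67–95, 1974.

[3] G. M. Carter, J. M. Chaiken and E. Ignall, "Response areas for two emergency units," Operations Research 20, 571–594, 1972.

[4] J. P. Jarvis, Optimization in Stochastic Service Systems with Distinguishable Servers, Ph.D. thesis, MIT, 1975.

[5] P. Varaiya, U. Schweizer and J. Hartwick, "A class of Markovian problems related to the districting problem for urban services," Ricerche di Automatica, 1977.

[6] R. C. Larson, "Approximating the performance of urban emergency service systems," Operations Research 23, 845–868, 1975.

[7] C. Hua and T. Zaman, "Optimal dispatch in emergency service system via reinforcement learning," arXiv:2010.07513, 2020.

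[8] C. Hua, J. Luo, A. J. Swersey and Y. Wen, "A geometrically convergent solution to spatial hypercube queueing models," arXiv:2603.03019, 2026.

[9] C. H. Papadimitriou and J. N. Tsitsiklis, "The complexity of optimal queuing network control," Mathematics of Operations Research 24, 293–305, 1999.

[10] C. Papadimitriou, T. Pollner, A. Saberi and D. Wajc, "Online stochastic max-weight bipartite matching: beyond prophet inequalities," Proc. ACM Conference on Economics and Computation, 2021.

[11] C. Yan and S. M. Varma, "Impatience makes matching NP-hard," arXiv:2611.20234, 2026.

[12] A. Shamir, "IP = PSPACE," J. ACM 39, 869–877, 1992.

[13] S. Goldwasser, Y. T. Kalai and G. N. Rothblum, "Delegating computation: interactive proofs for muggles," J. ACM 62, Article 27, 2015.

[14] D. Lichtenstein, "Planar formulae and their uses," SIAM J. Computing 11, 329–343, 1982.

[15] R. A. Hearn and E. D. Demaine, "PSPACE-completeness of sliding-block puzzles and other problems through the nondeterministic constraint logic model of computation," Theoretical Computer Science 343, 72–96, 2005.

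[16] L. G. Valiant, "Universality considerations in VLSI circuits," IEEE Trans. Computers C-30, 135–140, 1981.
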